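\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\Large Limits of Exactly Distribution-Free Pairwise Comparisons in Analysis of Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Steel--Dwass pairwise comparisons have a null distribution that depends only on the sample sizes. Their aligned rank extension to the analysis of covariance is distribution-free only in the limit. We ask whether any other covariate adjustment can do better. For fixed covariates and independent errors with a common unknown continuous distribution, we consider all nonrandomized procedures whose null rejection probability is exactly constant. That probability is rational. We prove that a prime $\ell$ can divide its denominator if and only if the design admits a nondegenerate cyclic permutation test whose order is a power of $\ell$. For almost every design with $N$ subjects and $p$ covariates, this means $N\ge \ell(p+1)$. Thus, for almost every design, a familywise error rate of exactly 5\% requires $N\ge5(p+1)$. If no group contains more than half of the subjects, then for almost every design with even one covariate no statistic has the Steel--Dwass null distribution. The largest balanced one-way layout whose Steel--Dwass distribution can be reproduced has order $N/(p+1)$ observations, for a fixed number of groups and almost every design. We also construct exact simultaneous confidence intervals that, for almost every design with large enough groups, nearly attain the bound at levels with a prime denominator.
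\end{abstract}

\noindent\textbf{Key Words}: Aligned ranks; Familywise error rate; Multiple comparisons; Similar tests.

\section{Introduction}

In a one-way layout, the Wilcoxon statistics obtained by ranking each pair of samples separately have a joint null distribution that is the same for all continuous error distributions. This is the basis of the simultaneous tests of Steel \cite{steel} and Dwass \cite{dwass} and of their extension to unequal sample sizes by Critchlow and Fligner \cite{critchlow}. A single table gives exact control of the familywise error rate (FWER).

Mansouri and Zhang \cite{mz} carry pairwise ranking over to the analysis of covariance and to factorial models by first aligning the observations, in the manner of Hodges and Lehmann \cite{hl}. They point out that the resulting tests are distribution-free only asymptotically, because the residuals are dependent and in general not identically distributed. This leaves a basic question open. Is exactness lost because of the way the observations are aligned, or because of the covariates themselves?

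Without covariates, Scheff\'e \cite{scheffe} and Lehmann and Stein \cite{ls} characterized the exactly distribution-free tests as permutation tests. With covariates, the methods of Quade \cite{quade} and Rosenbaum \cite{rosenbaum} rest on random covariates or random assignment, and are not exact conditionally on the design. For fixed designs, the closest work is the cyclic permutation test of Lei and Bickel \cite{lb}. It is nonrandomized and has size exactly $\alpha$, and it uses about $1/\alpha$ observations per covariate. Later tests allow more covariates but only bound the size, by $\alpha$ in Wen, Wang and Wang \cite{www} and by $2\alpha$ in Guan \cite{guan}; see also Li, Zhou and Zhang \cite{lzz}. Dutz and Zhang \cite{dz} study which hypotheses admit randomization tests. We are not aware of a published lower bound on the number of observations per covariate that applies to every exact nonrandomized procedure.

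The aim of this article is to prove such a bound. The main theorem is a converse to the permutation principle that holds for every fixed design. If any event has a null probability that is free of the error distribution and of the regression coefficients, then each prime in the denominator of that probability comes from a permutation symmetry of the design. No linearity, continuity, invariance or rank structure is assumed. Counting these symmetries shows that, for almost every design, the available primes are those of a sample of size $N/(p+1)$ without covariates. In particular, the loss of the Steel--Dwass distribution cannot be repaired by a better alignment. These results concern exact equality of null probabilities. They do not exclude conservative or randomized tests.

In section 2 we formulate the problem, state the main theorem and count the symmetries. In section 3 we derive the consequences for simultaneous pairwise comparisons and give constructions that show how close the bounds are to being attained. Section 4 contains two examples, and section 5 lists what remains open. Proofs are collected in the appendix.

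\section{Problem Formulation and Distribution-Free Tests}

Consider the linear model
\begin{equation}\label{model}
Y_{ij}=\mu_i+x_{ij}\T\beta+\varepsilon_{ij},\qquad i=1,\dots,g;\ j=1,\dots,n_i,
\end{equation}
with $g\ge2$ groups, $N=\sum_i n_i$ subjects and $p\ge1$ fixed covariates. The errors are independent with a common continuous distribution function $F$. In matrix form, $Y=Z\mu+X\beta+\varepsilon$, where $Z$ is the matrix of group indicators. The columns of $X$ may include indicators of other factors. Under the global null hypothesis $H_0:\mu_1=\dots=\mu_g$, we have
\[
Y=D\theta+\varepsilon,\qquad D=[\one,X],\quad \theta\in\R^{p+1}.
\]

A \emph{statistic} is a Borel function of $Y$, which may depend on the design in any way. A statistic or event is \emph{distribution-free} if its distribution or probability under $H_0$ is the same for all $\theta$ and all continuous $F$. Lemma \ref{lem:orbit} in the appendix shows that the probability of a distribution-free event is a multiple of $1/N!$. By its denominator we mean the denominator in lowest terms.

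Let $\ell$ be a prime. We say that the design has an \emph{$\ell$-symmetry} if there are a permutation matrix $\sigma$, whose order is a power of $\ell$, and a vector $v\in\R^N$ such that
\begin{equation}\label{sym}
\sigma v\ne v,\qquad D\T\sigma^jv=0\quad\text{for all } j .
\end{equation}
One can then rank $v\T Y$ among the distinct values $(\sigma^jv)\T Y$. This is the idea of the cyclic permutation test \cite{lb}. The main theorem says that there is no other source of the prime $\ell$.

\begin{theorem}\label{th:main}
For every design and every prime $\ell$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some distribution-free event has a probability whose denominator is divisible by $\ell$.
\item[(ii)] The design has an $\ell$-symmetry.
\item[(iii)] Some distribution-free statistic, unchanged by $Y\mapsto Y+D\theta$, is uniformly distributed on $\ell$ values.
\end{enumerate}
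The implication from (i) to (ii) holds even if the probability is required to be constant only when $F$ is a finite mixture of normal distributions with unit variance.
\end{theorem}

The last sentence shows that smoothness, light tails or finite Fisher information do not help. The same is therefore true of all the impossibility statements below.

The difficulty in the theorem is that a distribution-free event need not be built from any one group of permutations. We show that, without an $\ell$-symmetry, there is a finite signed weighting of sample points, of total weight one modulo a power of $\ell$, for which all permutations of the errors make the same contribution. The points can be chosen outside any prescribed null set. Summing over the permutations then removes $\ell$ from the denominator.

\subsection{Counting the Symmetries}

A statement holds for \emph{almost every design} if the exceptional matrices $X$ form a set of Lebesgue measure zero. It then holds with probability one when the covariates are drawn from a joint density and afterwards held fixed. Recorded covariates are rational numbers, so we also give a criterion that has no exceptional set.

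\begin{theorem}\label{th:count}
Let $\ell$ be a prime.
\begin{enumerate}
\item[(a)] If $N\ge\ell(p+1)$, every design has an $\ell$-symmetry.
\item[(b)] If $N<\ell(p+1)$, almost every design has none.
\item[(c)] If $X$ is rational and $\ell>N/2$, the design has an $\ell$-symmetry if and only if some $\ell$ subjects have identical covariate vectors.
\end{enumerate}
\end{theorem}

Thus, for almost every design, a nonrandomized test of size exactly $1/\ell$ exists if and only if $N\ge\ell(p+1)$. At these levels, the sample size needed by a cyclic permutation test cannot be reduced by any other method. The linear system in \cite{lb} already has nonzero solutions at somewhat smaller sample sizes. For almost every design those solutions give tied statistics: if a solution $\eta$ had $\sigma\eta\ne\eta$, then $v=\sigma\eta-\eta$ would satisfy \eqref{sym}.

\section{Simultaneous Pairwise Comparisons}

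\subsection{Exact Familywise Error Rate}

Under $H_0$ a familywise error is a single event, namely that some pair is declared different. Theorems \ref{th:main} and \ref{th:count} therefore apply to every method of multiple comparisons. This includes one-sided comparisons, stepwise tests and comparisons with a control.

\begin{theorem}\label{th:fwer}
Let $\alpha=a/m$, where $a$ and $m$ are coprime integers with $1\le a<m$.
\begin{enumerate}
\item[(a)] Let $\ell$ be the largest prime factor of $m$. If $N<\ell(p+1)$, then for almost every design no nonrandomized procedure has FWER equal to $\alpha$ under $H_0$ for all $\theta$ and all continuous $F$.
\item[(b)] If $N\ge m(p+g)$ and every $n_i>m$, then for almost every design there are nonrandomized simultaneous confidence intervals of finite length for all $\mu_i-\mu_{i'}$ whose joint coverage is exactly $1-\alpha$ for all $\mu$, $\beta$ and continuous $F$.
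\end{enumerate}
\end{theorem}

The intervals in (b) control the FWER in the strong sense. They are a simultaneous version of the construction in \cite{lb}. For prime $m$, the necessary sample size $m(p+1)$ and the sufficient sample size $m(p+g)$ differ by an amount that does not depend on $p$.

\subsection{The Steel--Dwass Distribution}

Let $\mathrm{SD}(k_1,\dots,k_g)$ be the joint null distribution of the $g(g-1)/2$ pairwise Wilcoxon rank sums in a one-way layout with sample sizes $k_i\ge1$. Put $K=\sum_ik_i$. We say that the design in \eref{model} \emph{reproduces} this distribution if it is the null distribution of some distribution-free statistic. Allowing $k_i\ne n_i$ covers methods that give up some observations to estimate $\beta$. Let $\ell_K$ denote the largest prime not exceeding $K$. By Bertrand's postulate $\ell_K>K/2$, and by the prime number theorem $\ell_K/K\to1$.

\begin{theorem}\label{th:sd}
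Assume that $\max_ik_i\le K/2$.
\begin{enumerate}
\item[(a)] If $N<(p+1)\ell_K$, then almost every design fails to reproduce $\mathrm{SD}(k_1,\dots,k_g)$. This is the case when $k_i=n_i$ for all $i$.
\item[(b)] Suppose that $k_i=n_i$ for all $i$, that $X$ is rational, and that no covariate vector is shared by more than half of the subjects. Then the design does not reproduce $\mathrm{SD}(n_1,\dots,n_g)$.
\item[(c)] If $N\ge(4+2\log_2g)(p+1)K$, every design reproduces $\mathrm{SD}(k_1,\dots,k_g)$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) answer the question raised in the introduction. They apply whatever estimator of $\beta$ is used and whatever is done with the residuals. Applied to two groups of equal size, they show that even a single pairwise statistic cannot have the Wilcoxon null distribution. Part (b) also covers factorial designs, where $X$ consists of indicators.

Together, (a) and (c) show that for fixed $g$ and almost every design, the largest balanced layout that can be reproduced has order $N/(p+1)$ observations. In this respect the covariates divide the sample size, whereas in normal theory they only subtract $p$ degrees of freedom.

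The statistic in (c) serves only to show that the order of the bound is correct, and we do not propose it as a test. The following construction gives a genuine pairwise procedure, at a higher cost. It combines linear constraints of the kind used in \cite{lb} with blocks of observations, as in Pouliot \cite{pouliot}.

\begin{theorem}\label{th:batch}
Put $b=(K-1)p+1$ and assume that $n_i\ge k_ib$ for all $i$. Choose $k_i$ disjoint ordered batches of $b$ subjects from group $i$, with response vectors $Y_{(is)}$. For almost every design there is $w\in\R^b$, depending only on the covariates, such that
\[
w\T Y_{(is)}=\mu_i+\gamma+\eta_{is},\qquad i=1,\dots,g;\ s=1,\dots,k_i,
\]
where $\gamma$ is a constant and the $\eta_{is}$ are independent with a common continuous distribution. The Steel--Dwass tests, applied to these $K$ values with their exact one-way critical values, therefore control the FWER in the strong sense.
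\end{theorem}

\section{Examples}

One of the designs simulated in \cite{mz} has six groups of ten subjects and one covariate. Suppose that the 60 covariate values are drawn independently from a normal distribution and then held fixed. With probability one, only primes up to $N/(p+1)=30$ can occur in the denominator of a distribution-free probability. Under the Steel--Dwass distribution, complete separation of the groups in a given order has probability $(10!)^6/60!$, whose denominator contains 59. No adjustment for the covariate can therefore yield that distribution. A balanced layout that can be reproduced has at most five observations per group.

Next consider three treatments and 20 continuous covariates. Normal theory gives exact simultaneous intervals with $N=24$ subjects. The denominators of $0.05$ and $0.01$ are divisible by 5. For almost every design with $N\le104$, no nonrandomized procedure has a distribution-free FWER equal to either level.

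\section{Concluding Remarks and Summary}

We have characterized, for every fixed design, the primes that can occur in the denominator of an exactly distribution-free probability. For almost every design this gives the exact sample size needed for a nonrandomized test of size $1/\ell$, and the order of the largest balanced Steel--Dwass layout that survives covariate adjustment. The asymptotic character of aligned rank methods thus reflects, in part, a limitation shared by all methods.

Three questions remain open. First, Theorem \ref{th:main} identifies the primes but not their powers, so the bounds in Theorem \ref{th:fwer} do not match at composite denominators such as 20. Second, the pairwise procedure of Theorem \ref{th:batch} uses order $pK^2$ subjects, while the lower bound is of order $pK$. Third, the constructions establish existence, and we make no claim about their efficiency.

\setcounter{equation}{0}
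\renewcommand{\theequation}{A\arabic{equation}}
\section*{Appendix}

Let $G$ be the group of $N\times N$ permutation matrices. The first lemma is the classical description of similar regions \cite{scheffe,ls}, applied for each value of $\theta$.

\begin{lemma}\label{lem:orbit}
Let $u$ be the indicator of a Borel set. Suppose that $E\,u(D\theta+\varepsilon)=\alpha$ for all $\theta$ whenever $F$ is a finite mixture of normal distributions with unit variance. Then
\begin{equation}\label{orbit}
\sum_{\pi\in G}u(D\theta+\pi e)=N!\,\alpha
\end{equation}
for Lebesgue almost every $(e,\theta)\in\R^N\times\R^{p+1}$. In particular, $N!\,\alpha$ is an integer.
\end{lemma}

\noindent\textit{Proof}. Fix $\theta$ and $t\in\R^N$, and give the normal distribution with mean $t_s$ weight $c_s/(c_1+\dots+c_N)$. After multiplication by $(c_1+\dots+c_N)^N$, the hypothesis is an identity between polynomials in $c_1,\dots,c_N>0$. Comparing the coefficients of $c_1\cdots c_N$ gives
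\[
\int\sum_{\pi\in G}u(D\theta+\pi e)\prod_{s=1}^N\phi(e_s-t_s)\,de=N!\,\alpha ,
\]
where $\phi$ is the standard normal density. The normal location family is complete, so \eqref{orbit} holds for almost every $e$. Fubini's theorem completes the proof.

\bigskip
We now introduce the weightings. Let $\F$ be the subfield of $\R$ generated by the entries of $D$; it is countable. Let $W$ be the space of finitely supported sequences in $\F$. Until the end of the proof of Theorem \ref{th:main}, subspaces and linear maps are over $\F$. Fix a prime $\ell$ and an integer $h\ge1$.

A \emph{weighting} on a finite-dimensional space $E$ is a finite formal sum
\[
\lambda=\sum_Lc_L[L],\qquad c_L\in\mathbb Z/\ell^h,
\]
over linear maps $L:E\to W$. It is \emph{regular} if $c_L=0$ whenever $L$ is not injective. Its restriction to a subspace $E'$ is $\lambda|_{E'}=\sum_Lc_L[L|_{E'}]$, with equal terms collected. Restriction preserves regularity, and the restriction to the zero subspace is the total weight $\sum_Lc_L$.

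The next lemma says that weightings with consistent margins can always be joined. It is false for real weights. Signed weights are used in a similar spirit in the theory of integral designs \cite{gj}, and the use of $\ell$-th powers recalls the dilation argument for tilings \cite{tijdeman}.

\begin{lemma}\label{lem:glue}
Let $E_1,\dots,E_r$ be subspaces of $E$. Let $\lambda_j$ be a regular weighting on $E_j$, and suppose that $\lambda_j$ and $\lambda_k$ have the same restriction to $E_j\cap E_k$ for all $j,k$. Then there is a regular weighting $\lambda$ on $E$ with $\lambda|_{E_j}=\lambda_j$ for all $j$.
\end{lemma}

\noindent\textit{Proof}. In the first two steps we take $h=1$.

\medskip\noindent\textit{Step 1: a solution that need not be regular.} With the product $[L][M]=[L+M]$, the weightings on $E$ form a commutative ring of characteristic $\ell$, with unit $1=[0]$. In this ring,
\[
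\Big(\sum_Lc_L[L]\Big)^{\ell}=\sum_Lc_L[\ell L].
\]
Since $\F$ has characteristic zero, $L\mapsto\ell L$ is a bijection. Hence every weighting has a unique $\ell$-th root.

Restriction to a subspace $E'$ is a surjective ring homomorphism. Its kernel $I(E')$ is generated by the elements $[M]-1$ with $M|_{E'}=0$. By uniqueness of roots on $E'$, the ideal $I(E')$ is closed under taking $\ell$-th roots. A linear map that vanishes on $E'\cap E''$ is the sum of one that vanishes on $E'$ and one that vanishes on $E''$. Therefore
\begin{equation}\label{ideals}
I(E'\cap E'')=I(E')+I(E'').
\end{equation}

We use induction on $r$, the case $r=1$ being surjectivity. Let $\lambda'$ have the required restrictions for $j<r$, and let $\lambda''$ restrict to $\lambda_r$. Then $x=\lambda''-\lambda'$ belongs to $I(E_j\cap E_r)$ for every $j<r$. Choose a power $q$ of $\ell$ with $q\ge r$, and write $x=y^q$. The root $y$ belongs to the same ideals, so by \eqref{ideals} we have $y=a_j+b_j$ with $a_j\in I(E_j)$ and $b_j\in I(E_r)$. Put
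\[
a=y^{\,q-r+1}\,a_1\cdots a_{r-1}.
\]
Then $a\in I(E_j)$ for every $j<r$, and $x-a\in I(E_r)$. Thus $\lambda=\lambda'+a$ has all the required restrictions.

\medskip\noindent\textit{Step 2: making the solution regular.} Suppose that $\lambda$ is not regular. Among the kernels of the maps in its support, choose one, $Q\ne0$, of largest dimension. Let $\lambda^Q$ be the part of $\lambda$ carried by maps with kernel $Q$. By maximality, this is also the part carried by maps that vanish on $Q$.

If $Q\subset E_j$, then $\lambda^Q|_{E_j}$ is the part of $\lambda_j$ carried by maps that vanish on $Q$. It is zero because $\lambda_j$ is regular. For each $j$ in $J=\{j:Q\not\subset E_j\}$, choose $M_j:E\to W$ with kernel $E_j$. Since $W$ is infinite-dimensional, we can arrange that the ranges of the $M_j$, together with the span of the ranges of the maps in the support of $\lambda$, form a direct sum. The weighting
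\[
\tau=\lambda^Q\prod_{j\in J}\big(1-[M_j]\big)
\]
restricts to zero on every $E_j$. Hence $\lambda-\tau$ is again a solution.

In $\lambda-\tau$, the maps with kernel $Q$ have been removed. Each new map has the form $L+\sum_{j\in J'}M_j$ with $\ker L=Q$ and $\emptyset\ne J'\subset J$. Its kernel is $Q\cap\bigcap_{j\in J'}E_j$, a proper subspace of $Q$. So the number of distinct kernels of the largest dimension has decreased by one. After finitely many repetitions the solution is regular.

\medskip\noindent\textit{Step 3: general $h$.} We use induction on $h$. Take a regular solution modulo $\ell$ and lift its nonzero coefficients to $\mathbb Z/\ell^h$, obtaining $\lambda^{(1)}$. Then $\lambda_j-\lambda^{(1)}|_{E_j}=\ell\lambda_j'$, where the $\lambda_j'$ are regular weightings modulo $\ell^{h-1}$ that agree on intersections. Join them into $\lambda^{(2)}$ and take $\lambda^{(1)}+\ell\lambda^{(2)}$. This completes the proof.

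\bigskip
Put
\[
U=\F^N\times\F^{p+1},\qquad V=\{(v,D\T v):v\in\F^N\}\subset U,
\]
and let $G$ act on $U$ by $\pi(v,t)=(\pi v,t)$. A permutation $\pi$ carries weightings on $E\subset U$ to weightings on $\pi E$ by $\pi[L]=[L\circ\pi^{-1}]$. This operation commutes with restriction.

\begin{lemma}\label{lem:inv}
If the design has no $\ell$-symmetry, there is a regular weighting $\lambda$ on $U$, of total weight one, such that $(\pi^{-1}\lambda)|_V$ is the same for all $\pi\in G$.
\end{lemma}

\noindent\textit{Proof}. Let $\mathcal A$ consist of the zero subspace and all intersections of one or more of the subspaces $\pi V$. This family is finite, closed under intersection and invariant under $G$. For $E\in\mathcal A$, let $\Gamma_E$ be the group of linear automorphisms of $E$ induced by the permutations that map $E$ onto itself.

We first show that $\ell$ does not divide $|\Gamma_E|$. Otherwise $\Gamma_E$ has an element of order $\ell$. Take a permutation that induces it, and raise that permutation to the part of its order that is prime to $\ell$. We obtain $\sigma\in G$, of order a power of $\ell$, which preserves $E$ and acts nontrivially on it. After conjugation we may assume that $E\subset V$. Choose $(w,D\T w)\in E$ with $\sigma w\ne w$. Since $(\sigma^jw,D\T w)\in V$, we have $D\T\sigma^jw=D\T w$ for all $j$. Thus $v=\sigma w-w\ne0$ satisfies $D\T\sigma^jv=0$ for all $j$. The sum of $\sigma^jv$ over a full period is zero, so $\sigma v\ne v$. This is an $\ell$-symmetry, contrary to the assumption.

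Next we construct regular weightings $\lambda_E$, $E\in\mathcal A$, such that
\begin{equation}\label{family}
\lambda_{\{0\}}=1,\qquad \lambda_E|_{E'}=\lambda_{E'}\ \ (E'\subset E),\qquad \pi\lambda_E=\lambda_{\pi E}.
\end{equation}
We proceed by induction on $\dim E$ and treat one representative $E$ of each $G$-orbit. By Lemma \ref{lem:glue}, some regular weighting on $E$ restricts to $\lambda_{E'}$ on every smaller member $E'\subset E$ of $\mathcal A$. By the induction hypothesis, each of its images under $\Gamma_E$ has the same restrictions. Since $|\Gamma_E|$ is invertible modulo $\ell^h$, we may define $\lambda_E$ as the average of these images. It is invariant under $\Gamma_E$, so $\lambda_{\pi E}=\pi\lambda_E$ is well defined and \eqref{family} holds.

Finally, Lemma \ref{lem:glue} gives a regular weighting $\lambda$ on $U$ with $\lambda|_{\pi V}=\lambda_{\pi V}$ for all $\pi$. Its total weight is one, and
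\[
(\pi^{-1}\lambda)|_V=\pi^{-1}\lambda_{\pi V}=\lambda_V .
\]
This completes the proof.

\bigskip\noindent\textit{Proof of Theorem \ref{th:main}}. Assume (ii). The orbit of $v$ has $m$ distinct elements, where $m>1$ is a power of $\ell$. Under $H_0$ the variables $(\sigma^jv)\T Y=(\sigma^jv)\T\varepsilon$, $0\le j<m$, have a joint distribution that is invariant under cyclic shifts. They are almost surely distinct, since a nonzero linear combination of independent continuous variables has no atoms. Hence the rank of the first is uniform on $\{1,\dots,m\}$, and its residue modulo $\ell$ gives (iii). Clearly (iii) implies (i).

It remains to show that (i) implies (ii). Let $u$ and $\alpha$ be as in Lemma \ref{lem:orbit}, and suppose that the design has no $\ell$-symmetry. We show that $\ell$ does not divide the denominator of $\alpha$. This is clear if $\ell$ does not divide $N!$. Otherwise let $\ell^h$ be the largest power of $\ell$ that divides $N!$.

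Let $\xi=(\xi_1,\xi_2,\dots)$ be a sequence of independent standard normal variables, and write $w\cdot\xi=\sum_kw_k\xi_k$ for $w\in W$. For an injective linear map $L:U\to W$, define the point $(e_L,\theta_L)\in\R^N\times\R^{p+1}$ by
\[
L(v,t)\cdot\xi=v\T e_L+t\T\theta_L,\qquad (v,t)\in U .
\]
Vectors with entries in $\F$ that are independent over $\F$ are also independent over $\R$. Hence $(e_L,\theta_L)$ has a nonsingular normal distribution. There are only countably many maps $L$, so we can fix a value of $\xi$ for which \eqref{orbit} holds at all the points $(e_L,\theta_L)$.

For a linear map $M:V\to W$, define $y_M\in\R^N$ by $v\T y_M=M(v,D\T v)\cdot\xi$ for $v\in\F^N$, and put $\bar u(M)=u(y_M)$. If $M=(L\circ\pi)|_V$, then $y_M=D\theta_L+\pi\T e_L$. Thus \eqref{orbit} becomes
\begin{equation}\label{orbit2}
\sum_{\pi\in G}\bar u\big((L\circ\pi)|_V\big)=N!\,\alpha\qquad\text{for every injective }L:U\to W .
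\end{equation}
Since $\bar u$ is integer-valued, it extends linearly to weightings on $V$, with values in $\mathbb Z/\ell^h$. Take $\lambda=\sum_Lc_L[L]$ from Lemma \ref{lem:inv}, multiply \eqref{orbit2} by $c_L$, and sum over $L$. The total weight is one, so
\[
N!\,\alpha\equiv\sum_{\pi\in G}\bar u\big((\pi^{-1}\lambda)|_V\big)\equiv N!\,\bar u(\lambda|_V)\equiv0\pmod{\ell^h}.
\]
The integer $N!\,\alpha$ is therefore divisible by the full power of $\ell$ in $N!$, and the denominator of $\alpha$ is prime to $\ell$. This completes the proof.

\bigskip\noindent\textit{Proof of Theorem \ref{th:count}}. We claim that an $\ell$-symmetry exists if and only if
\begin{equation}\label{eigen}
\sigma z=\omega z,\qquad X\T z=0
\end{equation}
for some permutation $\sigma$ of order a power of $\ell$, some $\omega\ne1$ and some nonzero $z\in\mathbb C^N$. Given \eqref{sym}, diagonalize $\sigma$ on the complex span of the orbit of $v$. Conversely, \eqref{eigen} implies $\one\T z=0$, and the real or imaginary part of $z$ satisfies \eqref{sym}.

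For (a), let $\sigma$ consist of $p+1$ disjoint $\ell$-cycles, and let $\omega$ be a primitive $\ell$-th root of unity. The eigenspace has dimension $p+1$, so it contains a nonzero solution of the $p$ equations $X\T z=0$.

For (b), each cycle of $\sigma$ contributes at most one dimension to the eigenspace of $\omega\ne1$, and fixed points contribute none. The dimension $d$ of the eigenspace is thus at most $N/\ell$, so $d\le p$. Let the columns of $B$ be a basis of it. The matrix $X\T B$ has rank $d$ for some complex $X$, so one of its $d\times d$ minors is a nonzero polynomial in the entries of $X$. That polynomial vanishes only on a null set of real matrices. There are finitely many pairs $(\sigma,\omega)$, which proves (b).

For (c), since $N<2\ell$, the permutation in \eqref{eigen} is a single $\ell$-cycle and $\omega$ is a primitive $\ell$-th root of unity. List the covariate vectors along the cycle, in the appropriate direction, as $x_0,\dots,x_{\ell-1}$. Then \eqref{eigen} says that $\sum_jx_j\omega^j=0$. The minimal polynomial of $\omega$ over the rationals is $1+t+\dots+t^{\ell-1}$, so this holds exactly when all the $x_j$ are equal. This completes the proof.

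\bigskip\noindent\textit{Proof of Theorem \ref{th:fwer}}. Part (a) follows from Theorems \ref{th:main} and \ref{th:count}(b).

For (b), arrange $m(p+g)$ subjects in $p+g$ rows of length $m$. For $i<g$, row $i$ has one subject of group $i+1$ followed by $m-1$ subjects of group $i$. Row $g$ has $m$ subjects of group $g$, and the other $p$ rows are arbitrary. This is possible because $n_i>m$. Let $\sigma$ shift every row cyclically and fix the remaining subjects.

For each $m$-th root of unity $\omega$, let $B_\omega$ be the $N\times(p+g)$ matrix whose $r$-th column has the entries $1,\omega,\dots,\omega^{m-1}$ along row $r$ and zeros elsewhere. Write $f_1,\dots,f_g$ for the standard basis of $\R^g$.
\begin{itemize}
\item If $\omega\ne1$, every column of $Z\T B_\omega$ has sum zero, and the first $g-1$ columns are $f_{i+1}-f_i$. The range is the space of contrasts.
\item If $\omega=1$, the first $g$ columns are $(m-1)f_i+f_{i+1}$, $i<g$, and $mf_g$. The rank is $g$.
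\end{itemize}
In both cases the range of $Z\T B_\omega$ contains all contrasts and its kernel has dimension at least $p$. By the polynomial argument in the preceding proof, for almost every $X$ the matrix $X\T B_\omega$ maps this kernel onto $\mathbb C^p$.

For each pair $i<i'$ we can therefore choose $c_\omega$ in the range of $B_\omega$ with $Z\T c_\omega=f_i-f_{i'}$ and $X\T c_\omega=0$. The $c_\omega$ are eigenvectors of $\sigma$, and their eigenvalues run through the $m$-th roots of unity. Hence $c_{ii'}=\mathrm{Re}\big(m^{-1}\sum_\omega c_\omega\big)$ satisfies
\begin{equation}\label{cprop}
Z\T c_{ii'}=f_i-f_{i'},\qquad X\T c_{ii'}=0,\qquad [Z,X]\T\sigma^jc_{ii'}=0\quad(0<j<m).
\end{equation}
Define
\[
Q_j=\max_{i<i'}\frac{|(\sigma^jc_{ii'})\T\varepsilon|}{\|c_{ii'}\|},\qquad 0\le j<m .
\]
By \eqref{cprop}, $Q_1,\dots,Q_{m-1}$ can be computed with $Y$ in place of $\varepsilon$. Let $q$ be the $a$-th largest of them. The intervals $c_{ii'}\T Y\pm q\|c_{ii'}\|$ cover all the differences $\mu_i-\mu_{i'}$ exactly when $Q_0\le q$.

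The distribution of $(Q_0,\dots,Q_{m-1})$ is invariant under cyclic shifts. For $j\ne j'$, the vectors $\sigma^jc_{ii'}$ and $\sigma^{j'}c_{rr'}$ are not proportional, because $Z\T\sigma^{-j}$ annihilates the second and not the first. So the $Q_j$ are almost surely distinct, and $P(Q_0>q)=a/m$. This completes the proof.

\bigskip\noindent\textit{Proof of Theorem \ref{th:sd}}. Put $M=K!/\prod_ik_i!$. In the one-way layout, the $M$ arrangements of the group labels are equally likely. Complete separation of the groups in the order $1,\dots,g$ is determined by the pairwise rank sums and has probability $1/M$. Since $\ell_K>K/2\ge k_i$, the prime $\ell_K$ divides $M$. By Theorem \ref{th:main}, a design that reproduces the distribution has an $\ell_K$-symmetry. Parts (a) and (b) now follow from Theorem \ref{th:count}(b) and (c). For the last sentence of (a), note that $N<2\ell_N\le(p+1)\ell_N$.

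For (c), write $M=\prod_\ell\ell^{a_\ell}$, with $\nu$ distinct primes, and put $j=\lceil\log_2(\nu M)\rceil$. We have $M\le g^K$ and $\nu\le K\le2^{K-1}$, so $j\le K(1+\log_2g)$. Also $a_\ell\le K/(\ell-1)$, so $\ell a_\ell\le2K$. The assumption thus gives
\[
N\ge(p+1)\Big(2j+\max_\ell\,\ell a_\ell\Big).
\]
By Theorems \ref{th:main} and \ref{th:count}(a), any $\ell(p+1)$ subjects yield a distribution-free statistic that is uniform on $\ell$ values. Disjoint sets of subjects yield independent statistics. From $2j(p+1)$ subjects, construct $S$ uniform on $2^j$ values. From the remaining subjects, construct for each $\ell$ a statistic $S_\ell$ uniform on $\ell^{a_\ell}$ values. Each $S_\ell$ is independent of $S$. The $S_\ell$ may depend on one another, since only one of them will be used for each value of $S$.

Let $q_t$ be the probabilities of the points $t$ in the support of the Steel--Dwass distribution. They are positive multiples of $1/M$. By partial fractions,
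\[
2^jq_t=c_t+\sum_\ell r_{t\ell},
\]
where $c_t$ is an integer and $r_{t\ell}\in[0,1)$ is a multiple of $\ell^{-a_\ell}$. Since $2^jq_t\ge\nu$, we have $c_t\ge0$. The numbers $s_\ell=\sum_tr_{t\ell}$ have coprime denominators and an integer sum, so each is an integer, and $\sum_tc_t+\sum_\ell s_\ell=2^j$.

Assign $c_t$ values of $S$ to the point $t$, and $s_\ell$ values to the prime $\ell$. On the values assigned to $\ell$, the pair $(S,S_\ell)$ has $s_\ell\ell^{a_\ell}$ outcomes, each of probability $2^{-j}\ell^{-a_\ell}$. Assign $r_{t\ell}\ell^{a_\ell}$ of these to $t$. The resulting statistic equals $t$ with probability $q_t$ for all $\theta$ and $F$. This completes the proof.

\bigskip\noindent\textit{Proof of Theorem \ref{th:batch}}. Let $X_1,\dots,X_K$ be the $b\times p$ covariate matrices of the batches. The matrix
\[
[\,\one,\ X_2-X_1,\ \dots,\ X_K-X_1\,]
\]
is square and is nonsingular for almost every design. Hence there is $w$ with $w\T\one=1$ and $w\T X_1=\dots=w\T X_K$. The stated representation holds with $\gamma=w\T X_1\beta$ and $\eta_{is}=w\T\varepsilon_{(is)}$. The batches are disjoint and $w\ne0$, so the $\eta_{is}$ are independent with a common continuous distribution. The rank sums for the pairs with $\mu_i=\mu_{i'}$ are the same functions of the $\eta_{is}$ as under $H_0$, which gives strong control. This completes the proof.

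\end{document}
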